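# Nonsmooth, nonconvex optimal growth under stationary shocks: Convergence and its speed at almost every discount factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-sector optimal growth with stationary ergodic shocks and a technology that may be nonconvex and discontinuous. Utility is smooth, strictly concave, and unbounded below, investment is reversible, and values are finite. For almost every discount factor, with probability one, every optimal path either converges exponentially to one of countably many stochastic steady states, starts at one of countably many thresholds, or spends a vanishing fraction of time in each compact subset of $(0,\infty)$. The conclusion can fail at an exceptional discount factor. Under an integrability condition, we bound the speed of convergence from below in terms of the long-run response of output to the discount factor. The bound contains no derivative of the technology, and the smooth Ramsey model attains it. If optimal output and consumption stay in a fixed compact subset of $(0,\infty)$, then the stable steady states there are finite in number for almost every discount factor, there is exactly one outside a set of finite logarithmic measure, and a neighborhood turnpike theorem holds.

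*JEL classification:* C61; C62; O41

*Keywords:* Discontinuous technology; stochastic growth; convergence clubs; speed of convergence; turnpike.

## 1 Introduction

Convergence theorems for stochastic growth models usually rely on diminishing returns or on shocks that mix the state space. Neither is available when the technology has thresholds and the shocks are small, discrete, or persistent. Yet this is the case in which poverty traps matter most.

For concave technologies, convergence was established by Brock and Mirman [3] and extended to correlated shocks by Hopenhayn and Prescott [8], among others. For nonconvex technologies and i.i.d. shocks, Majumdar et al. [14] studied convergence in distribution, and Nishimura et al. [16] obtained a dichotomy between global stability and collapse when the shocks have a suitable density. Kamihigashi and Stachurski [10, 11] characterize global stability of monotone Markov models. Kamihigashi and Roy [9] admit discontinuous technologies but no shocks. They show that bounded optimal paths converge, and they prove a neighborhood turnpike theorem. We know of no result on the almost sure convergence of optimal paths with strictly concave utility, a general discontinuous technology, and general stationary shocks. Nor do we know of a bound on the speed of convergence for such technologies, even without shocks.

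This paper supplies both. The shape of the production function is restricted only by monotonicity, positivity, and upper semicontinuity, and the shocks need only be stationary and ergodic. In two respects we assume more than [9]: utility is smooth and unbounded below, and investment is reversible.

Our first main result, Proposition 4.1, holds for almost every discount factor. Apart from countably many initial conditions, an optimal path either converges exponentially to a stochastic steady state, or spends almost all of its time near zero or infinity. Thus convergence clubs are a consequence of optimization, whatever the returns to capital. The qualification "almost every" is needed even with a smooth technology and i.i.d. shocks.

Our second main result, Proposition 4.2, concerns speed. Let $\bar\chi$ be the geometric mean of absolute risk aversion times the derivative of steady state output with respect to $\ln\delta$, where $\delta$ is the discount factor. For almost every $\delta$ this derivative exists. If $\bar\chi$ is well defined and finite, the asymptotic factor $\Lambda$ by which deviations shrink each period satisfies

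$$\frac{\Lambda}{(1-\Lambda)(1-\delta\Lambda)}\le\bar\chi .$$

Equality holds in the smooth deterministic Ramsey model. For a given long-run response to patience, therefore, no technology in our class produces slower convergence than the textbook one.

The methods of [9] do not carry over. With shocks, optimal paths are not monotone in time, and staying at the current stock no longer yields constant consumption. There is also no Euler equation to linearize. We instead compare economies with different discount factors, in three steps. First, a more patient economy that is only slightly behind catches up and never falls behind again. Second, this forces the stationary solutions to lie on monotone branches, which can be differentiated in the discount factor although the technology cannot be differentiated. Third, a revealed preference inequality along a branch takes the place of the linearized Euler equation.

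The closest conclusion we know of is in dynamical systems. Kleptsyn and Volk [12] show that a generic finite collection of interval diffeomorphisms, driven by a finite Markov chain, has finitely many attracting and repelling graphs with nonzero exponents. In [13] they use monotone families of maps to prove a genericity result. Our maps are discontinuous and endogenous, and we vary only the discount factor. Differentiating in a monotone parameter almost everywhere is also familiar from spectral theory (Deift and Simon [5]). The link between stability and comparative statics is Samuelson's [17] correspondence principle, of which Echenique [7] gives an order-theoretic version.

Section 2 states the assumptions, and Section 3 develops the comparison arguments. Section 4 contains the two main results. Section 5 counts the stable steady states and proves turnpike results under a uniform boundedness assumption. The appendices contain the longer proofs.

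## 2 The model

Let $\{z_t\}_{t\in\mathbb Z}$ be a stationary ergodic Markov chain on a standard Borel space $Z$, with kernel $Q$. Any stationary ergodic process on such a space takes this form when $z_t$ is taken to be its history. Let $P$ be the law of the chain on $\Omega=Z^{\mathbb Z}$ and $T$ the shift. Let $\mathcal F_t$ be the completed $\sigma$-field generated by $\{z_s\}_{s\le t}$, with conditional expectation $E_t$. For a random variable $a$, we write $a_t=a\circ T^t$.

Given $y_0>0$, the planner chooses $\mathcal F_t$-measurable consumption $c_t\ge0$ and investment $x_t\ge 0$ to maximize

$$E_0\sum_{t=0}^\infty\delta^tu(c_t)\quad\text{subject to}\quad c_t+x_t=y_t,\quad y_{t+1}=f(x_t,z_{t+1}).\tag{2.1}$$

Output $y_t$ includes undepreciated capital. The next three assumptions are in force throughout.

**Assumption 2.1.** $u$ is twice continuously differentiable on $(0,\infty)$, $u'>0$, $u''<0$, and $u(0)=\lim_{c\downarrow0}u(c)=-\infty$.

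This covers CRRA utility with relative risk aversion at least one. We write $A=-u''/u'$.

**Assumption 2.2.** $f:\mathbb R_+\times Z\to\mathbb R_+$ is measurable. Each $f(\cdot,z)$ is nondecreasing, upper semicontinuous, and strictly positive on $(0,\infty)$.

The discontinuities may be dense, and their locations may depend on the shock. Let $\hat y_0=y$ and $\hat y_{t+1}=f(\hat y_t,z_{t+1})$.

**Assumption 2.3.** There is $\bar\delta\in(0,1]$ such that for all $\delta\in(0,\bar\delta)$, $y>0$, and $z\in Z$, we have $E[\sum_t\delta^tu^+(\hat y_t)\mid z_0=z]<\infty$, and some feasible plan from $(y,z)$ has expected utility above $-\infty$.

This is the stochastic counterpart of Assumptions 2.4 and 2.5 in [9]. It permits both extinction and unbounded growth. We measure distances in the bounded coordinate

$$\varphi(y)=y/(1+y).$$

## 3 Fundamental properties

This section compares optimal behavior across discount factors. We put $\theta=\ln\delta$ and use $\theta$ and $\delta$ interchangeably as subscripts.

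### 3.1 Monotonicity

The Bellman equation is

$$v_\delta(y,z)=\max_{0\le x\le y}\{u(y-x)+\delta w_\delta(x,z)\},\qquad w_\delta(x,z)=\int v_\delta(f(x,z'),z')\,Q(z,dz').\tag{3.1}$$

Let $K_\delta(y,z)$ be the set of maximizers and $H_\delta(y,z)$ its largest element.

**Lemma 3.1.** *Let $y>0$.*

(i) *The value function $v_\delta$ is finite, measurable, nondecreasing and right continuous in $y$, and satisfies (3.1). The set $K_\delta(y,z)$ is a nonempty compact subset of $[0,y)$, and the policy $H_\delta$ is optimal.*

(ii) *If $y<y'$, then $H_\delta(y,z)\le\min K_\delta(y',z)$. The function $H_\delta(\cdot,z)$ is right continuous.*

(iii) *If $\delta<\delta'$, then $v_{\delta'}-v_\delta$ is nondecreasing in $y$.*

*Proof.* Appendix A gives the arguments, which are standard (Schäl [18], Dechert and Nishimura [4], Amir et al. [1]). □

An *optimal path* at $\omega$ is a sequence with $y_0>0$, $x_t\in K_\delta(y_t,z_t)$, and $y_{t+1}=f(x_t,z_{t+1})$. Almost every realization of an optimal plan is such a path. Since $u(0)=-\infty$, optimal output is always positive outside a null set of $\omega$, which we delete.

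A *stationary program* is an $\mathcal F_0$-measurable pair $(a,b)$ with $a>0$, $0\le b\le a$, and $a_1=f(b,z_1)$ a.s. It is a *steady state* if also $b\in K_\delta(a,z_0)$ a.s. A steady state is *stable* if there is a random variable $\rho>0$ such that, a.s., every optimal path with $|y_0-a|<\rho$ satisfies $\varphi(y_t)-\varphi(a_t)\to0$.

### 3.2 Catching up

The next inequality applies when the more patient of two planners invests less.

**Lemma 3.2.** *Let $x\in K_\delta(y,z)$ and $x'\in K_{\delta'}(y',z)$. Suppose $(\delta'-\delta)(x-x')>0$ and $\max\{x,x'\}<\min\{y,y'\}$. Put $\Delta=v_{\delta'}-v_\delta$. Then*

$$\int_{x'}^{x}\left[\frac{u'(y'-\xi)}{\delta'}-\frac{u'(y-\xi)}{\delta}\right]d\xi\ \ge\int\big[\Delta(f(x,z'),z')-\Delta(f(x',z'),z')\big]Q(z,dz'),\tag{3.2}$$

*and the integrand on the right is nonnegative.*

*Proof.* Each planner could have made the other's investment. Hence

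$$\delta[w_\delta(x,z)-w_\delta(x',z)]\ge\int_{x'}^xu'(y-\xi)d\xi,\qquad \delta'[w_{\delta'}(x,z)-w_{\delta'}(x',z)]\le\int_{x'}^xu'(y'-\xi)d\xi .$$

Divide by $\delta$ and $\delta'$, respectively, and subtract. Lemma 3.1(iii) gives the sign of the integrand. It also shows that both differences of $w$ are finite, since the patient planner's is. □

Fix a compact interval $J\subset(-\infty,\ln\bar\delta)$.

**Lemma 3.3.** *There is a measurable $\eta:(0,\infty)\times Z\to(0,1]$, bounded away from zero on compact sets of $y$ for each $z$, with the following property. If $\theta<\theta'$ lie in $J$ and*

$$\varphi(y)-\varphi(y')<\eta(y,z)(\theta'-\theta),\tag{3.3}$$

*then $H_\theta(y,z)\le\min K_{\theta'}(y',z)$.*

*Proof.* This is shown in Appendix A. □

### 3.3 Stationary orbits

Let $G_\theta(y,\omega)=f(H_\theta(y,z_0),z_1)$, which is nondecreasing and right continuous in $y$. A *$\theta$-orbit* at $\omega$ is a positive sequence with

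$$G_\theta(y_t-,T^t\omega)\le y_{t+1}\le G_\theta(y_t,T^t\omega).$$

Every optimal output path is an orbit. A *stationary $\theta$-orbit* is a random variable $a\in(0,\infty)$ such that $\{a_t\}$ is a.s. a $\theta$-orbit. It may depend on future shocks. This lets the definition cover the boundary of a poverty trap.

Condition (3.3) survives a small decrease in $y'$, so it implies $G_\theta(y,\omega)\le G_{\theta'}(y'-,\omega)$ when $z=z_0$. It always holds when $y'\ge y$. We obtain the *catching-up property*: if a $\theta$-orbit $\{y_t\}$ and a $\theta'$-orbit $\{y_t'\}$ satisfy (3.3) at some date, then $y'_t\ge y_t$ at all later dates.

**Lemma 3.4.** *Let $a$ and $a'$ be stationary orbits for $\theta<\theta'$ in $J$. Then either $a'\ge a$ a.s., or $\varphi(a)-\varphi(a')\ge\eta(a,z_0)(\theta'-\theta)$ a.s.*

*Proof.* The event $\{a'\ge a\}$ is forward invariant, so it has probability zero or one. If it has probability zero, so does the event that (3.3) holds. □

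**Lemma 3.5.** *There is a Lebesgue null set $\mathcal N$ such that for $\theta\in J\setminus\mathcal N$ there are at most countably many stationary $\theta$-orbits, up to a.s. equality. For each of them, $a$, there are a set $\mathcal I$ and stationary $(\theta+\varepsilon)$-orbits $a^\varepsilon$, $\varepsilon\in\mathcal I$, with $\theta+\varepsilon\in J\setminus\mathcal N$ and $a^\varepsilon\to a$ a.s. as $\varepsilon\to0$. The set $\mathcal I$ consists of a positive and a negative sequence, each tending strictly monotonically to zero with the ratio of consecutive terms tending to one. Moreover, one of the following holds.*

(F) *$(a^\varepsilon-a)\varepsilon<0$ a.s. for all $\varepsilon\in\mathcal I$.*

(R) *Put $a^0=a$, $b^\varepsilon=H_{\theta+\varepsilon}(a^\varepsilon,z_0)$, and $b=b^0$. Almost surely, $a^\varepsilon$ and $b^\varepsilon$ are nondecreasing on $\mathcal I\cup\{0\}$, and the limits*

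$$D=\lim_{\varepsilon\to0}\frac{a^\varepsilon-a}{\varepsilon},\qquad d=\lim_{\varepsilon\to0}\frac{b^\varepsilon-b}{\varepsilon}$$

*exist and are finite. The variable*

$$M=\sup_{\varepsilon\in\mathcal I}\frac{|\varphi(a^\varepsilon)-\varphi(a)|+|\varphi(b^\varepsilon)-\varphi(b)|}{|\varepsilon|}$$

*satisfies $E\ln^+M<\infty$. Each $a^\varepsilon$ again has property* (R).

*Proof.* This is shown in Appendix A. □

We call $a$ *falling* in case (F) and *rising* in case (R). The rising orbits will turn out to be the stable steady states, and the falling ones the thresholds.

## 4 Convergence of optimal paths

For a path $\{y_t,x_t\}$ and a steady state $(a,b)$, define the *convergence factor*

$$\Lambda=\limsup_{t\uparrow\infty}\big(|\varphi(y_t)-\varphi(a_t)|+|\varphi(x_t)-\varphi(b_t)|\big)^{1/t}.\tag{4.1}$$

The path *converges exponentially* if $\Lambda<1$. If in addition $E\ln^+a<\infty$, the same factor results when $\varphi$ is omitted.

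**Proposition 4.1.** *For Lebesgue almost every $\delta\in(0,\bar\delta)$, there are at most countably many stable steady states. There is also a countable family of random variables, called thresholds, such that with probability one every optimal path satisfies one of the following.*

(i) *It converges exponentially to a stable steady state.*

(ii) *For some threshold $r$, $y_t=r_t$ for all $t\ge0$.*

(iii) *For every compact $C\subset(0,\infty)$, $\ n^{-1}\#\{t<n:y_t\in C\}\to0$.*

*Proof.* This is shown in Appendix B. □

Case (ii) has probability zero for all but countably many values of $y_0$. Case (iii) is the stochastic counterpart of extinction and unbounded growth. If a stable steady state exists, a path in case (iii) tends to zero, or tends to infinity, along a set of dates of density one. Indeed, for $\varepsilon>0$ it is either always above $a_t^\varepsilon$ or eventually weakly below it.

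Without shocks, bounded optimal paths converge at every discount factor [9, Proposition 3.1]. With shocks they need not. The next example uses random exponents, as in Mirman and Zilcha [15].

**Example 4.1.** Let $u=\ln$ and $f(x,z)=(2x)^z$, where the $z_t$ are i.i.d. and equal $1/2$ or $2$ with equal probability. Our assumptions hold with $\bar\delta=4/5$, and value iteration gives $x_t=(5\delta/4)y_t$. At $\delta=2/5$ we have $y_{t+1}=y_t^{z_{t+1}}$. From any $y_0<1$ the path is bounded, and $\log_2|\ln y_t|$ is a simple random walk. By the arcsine law and the Hewitt–Savage zero-one law, the time average of $y_t$ a.s. has lower limit $0$ and upper limit $1$. Thus (i) and (iii) fail for every $y_0\in(0,1)$.

We now turn to the speed of convergence.

**Proposition 4.2.** *For Lebesgue almost every $\delta\in(0,\bar\delta)$, each stable steady state $(a,b)$ has the following properties.*

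(i) *For all real $\varepsilon$ near zero there is a steady state for the discount factor $\delta e^\varepsilon$, with output $a^\varepsilon$ and $a^0=a$. Almost surely, $a^\varepsilon$ is nondecreasing in $\varepsilon$ and has a finite derivative $D$ at $\varepsilon=0$.*

(ii) *Let $\chi=A(a-b)D$. Suppose $E\ln^+\chi<\infty$, and put $\bar\chi=\exp E\ln\chi\in[0,\infty)$. Then, with probability one, every optimal path that converges to $(a,b)$ has $\Lambda<1$ and*

$$\frac{\Lambda}{(1-\Lambda)(1-\delta\Lambda)}\le\bar\chi.\tag{4.2}$$

*The integrability condition holds automatically if $a$ is bounded and $a-b$ is bounded away from zero.*

*Proof.* This is shown in Appendix B. □

The bound is attained in the two standard models. First, let $f$ be deterministic, smooth, and concave, with $\delta f'(b)=1$ and $f''(b)<0$. Then $D=-1/(\delta^2f''(b))$, and the stable root of the linearized Euler equation solves

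$$A(a-b)(1-\Lambda)(1-\delta\Lambda)=-\delta^2f''(b)\Lambda .$$

Second, let $u=\ln$ and $f(x,z)=zx^\alpha$, with $0<\alpha<1$ and $\ln z$ bounded. Then $\Lambda=\alpha$, $D=\alpha a/(1-\alpha)$, and $a-b=(1-\alpha\delta)a$. In both cases (4.2) is an equality.

To illustrate, suppose $\delta=0.96$, relative risk aversion is $2$, and $a$ is four times consumption. Suppose the elasticity of $a$ with respect to $\delta$ is $15$. Then $\bar\chi=120$, and deviations shrink asymptotically by at least 7 percent per period, whatever the technology and the shock process.

## 5 Turnpike properties

This section asks how many stable steady states there are, and what happens as discounting vanishes. We add one assumption.

**Assumption 5.1.** $\bar\delta=1$. There are $\delta_0\in[0,1)$, $\underline c>0$, and $Y=[\underline y,\bar y]$ with $0<\underline y<\bar y<\infty$ such that $y-x\ge\underline c$ and $f(x,z')\in Y$ whenever $\delta\in(\delta_0,1)$, $y\in Y$, $z,z'\in Z$, and $x\in K_\delta(y,z)$.

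Here is a sufficient condition on primitives. Suppose that for some $\gamma,\bar x>0$,

$$x+2\gamma\le f(x,z)\le\bar y\quad(x\le\bar x),\qquad f(x,z)=f(\bar x,z)\quad(x\ge\bar x).$$

Starting from zero investment, the planner can reach $\bar x$ in $n=\lceil\bar x/\gamma\rceil$ periods while consuming at least $\gamma$. Hence $w_\delta(x,z)-w_\delta(0,z)\le n[u(\bar y)-u(\gamma)]$. This bounds optimal consumption below on $Y=[2\gamma,\bar y]$, uniformly in $\delta$.

Holding investment fixed while output changes in small steps shows that under Assumption 5.1,

$$u'(\bar y)(y-y')\le v_\delta(y,z)-v_\delta(y',z)\le u'(\underline c/2)(y-y')\qquad(y'<y\text{ in }Y).\tag{5.1}$$

The upper bound is a form of the value boundedness used by Dutta [6]. Write $\tau=\ln[\delta/(1-\delta)]$. The following lemma limits how much more patient an economy can be while remaining poorer forever.

**Lemma 5.1.** *Under Assumption 5.1, there is $C_0>0$, depending only on $u$, $\underline c$, and $Y$, with the following property. Let $(a,b)$ and $(a',b')$ be steady states with output in $Y$, for $\delta_0<\delta<\delta'$. Then either $a'\ge a$ a.s., or $a'<a$ a.s. and $\tau'-\tau\le C_0E(a-a')$.*

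*Proof.* This is shown in Appendix C. □

Let $N(\delta)$ be the number of stable steady states with output in $Y$.

**Proposition 5.1.** *Under Assumption 5.1, $1\le N(\delta)<\infty$ for almost every $\delta\in(\delta_0,1)$, and, as an upper integral,*

$$\int_{\delta_0}^1\frac{N(\delta)-1}{\delta(1-\delta)}\,d\delta\le C_0(\bar y-\underline y).\tag{5.2}$$

*For almost every such $\delta$ with $N(\delta)=1$, with probability one, all optimal paths from $Y$ converge exponentially to the same steady state.*

*Proof.* This is shown in Appendix C. □

Thus the discount factors at which long-run outcomes in $Y$ depend on initial conditions have finite measure under $d\delta/(1-\delta)$. The last result has no exceptional discount factors.

**Proposition 5.2.** *Under Assumption 5.1, there are a stationary program $(a^*,b^*)$ that maximizes $Eu(a-b)$ among stationary programs with output in $Y$, and numbers $\epsilon(\delta)$ tending to zero as $\delta\uparrow1$, with the following property. For every $\delta\in(\delta_0,1)$, with probability one, every optimal path from $Y$ satisfies*

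$$\limsup_{n\uparrow\infty}\frac1n\sum_{t<n}|y_t-a_t^*|\le\epsilon(\delta).$$

*Proof.* This is shown in Appendix C. □

## Appendix A Proofs of Section 3 results

### A.1 Proof of Lemma 3.1

Let $\mathcal T$ be the Bellman operator and $U_n(y,z)=E[\sum_{t\ge n}\delta^tu^+(\hat y_t)\mid z_0=z]$, so that $U_n\downarrow0$. The operator preserves the class of measurable functions that are nondecreasing and upper semicontinuous in $y$ and at most $U_0$. In particular, $\mathcal T^nU_0$ decreases. Decreasing limits of upper semicontinuous functions commute with maximization over a compact set, so the limit $v^\infty$ solves (3.1). Its largest and smallest maximizers are measurable.

The function $v^\infty$ dominates the value of every plan. Along the policy of largest maximizers, $v^\infty\le E\sum_{t<n}\delta^tu(c_t)+U_n$ for all $n$. Hence $v^\infty=v_\delta$, and that policy is optimal. Finiteness and $u(0)=-\infty$ give $K_\delta\subset[0,y)$. This proves (i). Since $v_\delta-U_n\le\mathcal T^n0\le\mathcal T^nU_0$, we also have $\mathcal T^n0\to v_\delta$.

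For (ii), suppose $y<y'$, $x\in K_\delta(y,z)$, $x'\in K_\delta(y',z)$, and $x'<x$. Optimality gives

$$u(y-x')-u(y-x)\le u(y'-x')-u(y'-x),$$

contrary to strict concavity. If $y_n\downarrow y$, then $\lim H_\delta(y_n,z)\ge H_\delta(y,z)$. The limit belongs to $K_\delta(y,z)$ by upper semicontinuity and $v_\delta(y_n,z)\ge v_\delta(y,z)$. Thus $H_\delta$ is right continuous.

For (iii), it suffices to show that one step of value iteration preserves the property. If it holds at one stage, the discounted continuation value has weakly larger increments in $x$ under $\delta'$ than under $\delta$. Let $y<\tilde y$. Let $x'$ be optimal for $(\delta',y)$ and $x$ for $(\delta,\tilde y)$. Assign $\max\{x,x'\}$ to $(\delta',\tilde y)$ and $\min\{x,x'\}$ to $(\delta,y)$. Both choices are feasible. The sum of the two new objectives is at least the sum of the two original values: by concavity of $u$ if $x'\ge x$, and by the comparison of increments if $x'<x$. This is the property at the next stage. □

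### A.2 Proof of Lemma 3.3

Let $x\in K_\theta(y,z)$ and $x'\in K_{\theta'}(y',z)$ with $x'<x$. If $y'\ge y$, the left side of (3.2) is negative, which is impossible. So $y'<y$. In particular, $H_\theta$ is nondecreasing in $\theta$.

Let $n$ be the least integer with $y\in[1/n,n]$, and let $\theta^+=\max J$. By (3.1),

$$y-x\ge y-H_{\theta^+}(y,z)\ge c_n(z)\equiv u^{-1}\big(v_{\theta^+}(1/n,z)-e^{\theta^+}w_{\theta^+}(n,z)\big)>0 .$$

Let $A_n(z)$ be the maximum of $A$ on $[c_n(z)/2,n]$. If $y-y'\le c_n(z)/2$, Lemma 3.2 applies and gives $\xi\in[x',x]$ with $u'(y'-\xi)/u'(y-\xi)\ge e^{\theta'-\theta}$. Then $\theta'-\theta\le A_n(z)(y-y')$. In all cases, therefore,

$$\varphi(y)-\varphi(y')\ge\frac{y-y'}{(1+n)^2}\ge\frac{\theta'-\theta}{(1+n)^2}\min\left\{1,\frac{c_n(z)}{2|J|},\frac1{A_n(z)}\right\}.$$

Define $\eta(y,z)$ as the coefficient of $\theta'-\theta$ on the right. □

### A.3 Proof of Lemma 3.5

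*Step 1: monotone branches.* Let $\Sigma_n$ be the set of pairs $(\theta,a)$ such that $\theta\in J$, $a$ is a stationary $\theta$-orbit, and $E\eta(a,z_0)\ge1/n$. Every stationary orbit occurs in some $\Sigma_n$. On $\Sigma_n$ define

$$s=\theta+2nE\varphi(a).$$

Take two members with $\theta<\theta'$. The first alternative of Lemma 3.4 gives $s'-s\ge\theta'-\theta$, and the second gives $s-s'\ge\theta'-\theta$. Hence $\theta=\Theta_n(s)$ for a 1-Lipschitz function $\Theta_n$, which we extend to $\mathbb R$.

A Lipschitz function on $\mathbb R$ maps the points at which its derivative is zero or does not exist onto a null set. Put these images into $\mathcal N$. For every remaining $s$ there is an integer $m$ such that $[\Theta_n(s')-\Theta_n(s)]/(s'-s)$ has a fixed strict sign for $0<|s'-s|<1/m$.

Group the remaining pairs by $n$, $m$, this sign, and the integer part of $ms$. There are countably many groups, which we call *branches*. In a branch with positive sign, $\theta<\theta'$ implies $s<s'$, so $a\le a'$ a.s. Lemma 3.3 then gives $H_\theta(a,z_0)\le H_{\theta'}(a',z_0)$. In a branch with negative sign, $\theta<\theta'$ implies $a>a'$ a.s.

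*Step 2: differentiation.* Fix a positive branch, and let $B$ be its set of parameters. Choose a countable subfamily with distinct parameters dense in $B$. Define

$$X(\theta,\omega)=\inf\{\varphi(a'(\omega)):(\theta',a')\text{ is in the subfamily and }\theta'>\theta\},\qquad\inf\emptyset=1 .$$

This function is jointly measurable and nondecreasing in $\theta$. Add to $\mathcal N$ the discontinuities of $EX(\theta)$ and the points of $B$ at which $B$ does not have outer density one. If $(\theta,a)$ is in the branch and $\theta\notin\mathcal N$, then $X(\theta-)\le\varphi(a)\le X(\theta)$ a.s., and the two bounds agree a.s. So the branch contains only one orbit at $\theta$, and $X(\cdot,\omega)$ is a.s. continuous there.

By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $\theta$ the function $X(\cdot,\omega)$ is a.s. differentiable at $\theta$. Let $X^*(\theta,\omega)$ be the supremum of its difference quotients at $\theta$. The Hardy–Littlewood inequality gives $\mathrm{Leb}\{\theta:X^*>q\}\le C/q$ with an absolute constant $C$. Hence $\int\ln^+X^*d\theta\le C$, and $E\ln^+X^*<\infty$ for almost every $\theta$. Repeat this construction with $H_{\theta'}(a',z_0)$ in place of $a'$, and add all the exceptional parameters to $\mathcal N$.

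On a negative branch, the construction with a supremum gives uniqueness and continuity in the same way. After all branches have been treated, $\mathcal N$ is still null. So $B\setminus\mathcal N$ has outer density one at each of its points, and $\mathcal I$ can be chosen with $\theta+\mathcal I\subset B\setminus\mathcal N$. Positive branches give (R), and negative branches give (F). □

## Appendix B Proofs of Section 4 results

Countably many intervals $J$ cover all parameters, so we fix $J$ and $\theta\in J\setminus\mathcal N$. In B.1 and B.2, $a$ is a rising orbit.

### B.1 Local attraction

**Lemma B.1.** *There is a random variable $\rho>0$ such that, a.s., the following holds for every $\theta$-orbit with $|y_s-a_s|<\rho_s$ at some date $s$: for all $\varepsilon<0<\varepsilon'$ in $\mathcal I$, we have $a^\varepsilon_t\le y_t\le a_t^{\varepsilon'}$ for large $t$. Moreover, $(a,b)$ is a steady state.*

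*Proof.* Let $\varepsilon_k\downarrow0$ be the positive sequence in $\mathcal I$. By (R), $\varphi(a^{\varepsilon_k})-\varphi(a^{\varepsilon_{k+1}})=o(\varepsilon_{k+1})$ a.s. Hence for some $k_0$ the event

$$\varphi(a^{\varepsilon_k})-\varphi(a^{\varepsilon_{k+1}})<\eta(a^{\varepsilon_k},z_0)\,\varepsilon_{k+1}\quad\text{for all }k\ge k_0$$

has positive probability, and so recurs infinitely often. Suppose $y_t\le a_t^{\varepsilon_k}$ with $k\ge k_0$. This inequality persists by the catching-up property. At the next date $t$ at which the event occurs,

$$y_{t+1}\le G_\theta(a_t^{\varepsilon_k},T^t\omega)\le a_{t+1}^{\varepsilon_{k+1}} .$$

Thus the orbit is eventually weakly below every $a^{\varepsilon_k}$. Since $a^{\varepsilon_{k_0}}\ge a$, a sufficiently small $\rho$ ensures, through (3.3), that $|y_s-a_s|<\rho_s$ implies $y_{s+1}\le a_{s+1}^{\varepsilon_{k_0}}$. The negative sequence is treated in the same way, with the $\theta$-orbit as the more patient one.

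For $\varepsilon>0$ we have $a_1\le G_\theta(a,\omega)\le a_1^\varepsilon$. Letting $\varepsilon\downarrow0$ gives $a_1=f(b,z_1)$.

It remains to show that $a$ is $\mathcal F_0$-measurable. Choose a constant $y>0$ such that $F=\{|a-y|<\rho\}$ has positive probability. Let $g^n$ be output at date $0$ when the policy $H_\theta$ is started from $y$ at date $-n$. It is $\mathcal F_0$-measurable. Fix $\gamma>0$. By the first part, stationarity, and $a^\varepsilon\to a$,

$$P(T^{-n}\omega\in F,\ |g^n-a|>\gamma)\to0 .$$

Choose $L$ so that the probability of missing $F$ on $L$ consecutive dates is below $\gamma$. Then choose $m$ and $F'\in\mathcal F_m$ with $P(F\triangle F')<\gamma/L$. For $n_0\ge m$, let $\hat a=g^n$, where $n$ is the first integer in $(n_0,n_0+L]$ with $T^{-n}\omega\in F'$. Let $\hat a=1$ if there is none. Then $\hat a$ is $\mathcal F_0$-measurable, and $P(|\hat a-a|>\gamma)<3\gamma$ for large $n_0$. As $\gamma$ is arbitrary, $a$ is $\mathcal F_0$-measurable. □

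The lemma applies to each $a^\varepsilon$ as well, so each $(a^\varepsilon,b^\varepsilon)$ is a steady state.

### B.2 The local rate

Let $\{\varepsilon_k\}$ be either of the two sequences in $\mathcal I$. The word "beyond" means "greater than" for the positive sequence and "less than" for the negative one. Let $x^k$ be the largest element of $K_\theta(a^{\varepsilon_k},z_0)$ in the first case and the smallest in the second. By Lemmas 3.1 and 3.3, $x^k$ lies between $b$ and $b^{\varepsilon_k}$. Define the $\mathcal F_0$-measurable variables

$$\lambda^k=\inf\{\varepsilon_j/\varepsilon_k:\ j\ge k,\ x^k\text{ is not beyond }b^{\varepsilon_j}\},\qquad\lambda=\limsup_k\lambda^k\in[0,1].$$

By (R),

$$0\le(x^k-b)/\varepsilon_k\le\lambda d+o(1).\tag{B.1}$$

Put $c=a-b$, $p=u'(c)$, $\chi=A(c)D$, and $\zeta=\chi(1-\lambda)$.

**Lemma B.2.** *Almost surely,*

$$\zeta\ge\lambda,\tag{B.2}$$

$$pd\,(\zeta-\lambda)\ge\delta\lambda\,E_0[p_1d_1\zeta_1]\quad\text{on }\{\lambda>0\},\tag{B.3}$$

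$$pd\ge\delta E_0[p_1D_1].\tag{B.4}$$

*Proof.* Inequality (B.2) is trivial when $\lambda=0$. Fix a typical history up to date $0$ with $\lambda>0$, and let $0<\mu<\nu<\lambda$. Pass to a subsequence along which $\lambda^k\to\lambda$. Choose $i=i(k)$ and $j=j(k)$ with $\varepsilon_i/\varepsilon_k\to\mu$ and $\varepsilon_j/\varepsilon_k\to\nu$. For large $k$, $x^k$ is beyond $b^{\varepsilon_j}$, and hence beyond $b^{\varepsilon_i}$. Since $c>0$, Lemma 3.2 applies to

$$(\delta,y,x)=(\delta,a^{\varepsilon_k},x^k),\qquad(\delta',y',x')=(\delta e^{\varepsilon_i},a^{\varepsilon_i},b^{\varepsilon_i}).$$

Uniformly in $\xi$, the integrand on the left of (3.2) equals

$$(p/\delta)\,[\chi(1-\mu)-\mu+o(1)]\,\varepsilon_k .$$

The integral is nonnegative, and $x-x'$ has the sign of $\varepsilon_k$. Hence $\chi(1-\mu)\ge\mu$, and letting $\mu\uparrow\lambda$ gives (B.2). By (B.1), the left side of (3.2) is at most

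$$\varepsilon_k^2\big\{(p/\delta)[\chi(1-\mu)-\mu](\lambda-\mu)d+o(1)\big\}.\tag{B.5}$$

By Lemma 3.1(iii), the integrand on the right of (3.2) is at least $\Delta(a_1^{\varepsilon_j},z_1)-\Delta(a_1^{\varepsilon_i},z_1)$. The investment $b_1^{\varepsilon_i}$ is optimal for $\delta'$ at $a_1^{\varepsilon_i}$, and $x_1^j$ is optimal for $\delta$ at $a_1^{\varepsilon_j}$. For almost every $z_1$ and large $k$, each is feasible at the other output. Therefore

$$\begin{aligned}\Delta(a_1^{\varepsilon_j},z_1)-\Delta(a_1^{\varepsilon_i},z_1)&\ge\int_{a_1^{\varepsilon_i}}^{a_1^{\varepsilon_j}}\big[u'(\xi-b_1^{\varepsilon_i})-u'(\xi-x_1^j)\big]d\xi\\&\ge\varepsilon_k^2\big\{(\nu-\mu)\,p_1\chi_1d_1(\mu-\lambda_1\nu)-o(1)\big\},\end{aligned}$$

where the last step uses (B.1) at date 1. The integrand in (3.2) is nonnegative, so Fatou's lemma and (B.5) give

$$pd\,[\chi(1-\mu)-\mu](\lambda-\mu)\ge\delta(\nu-\mu)E_0\big[p_1\chi_1d_1(\mu-\lambda_1\nu)^+\big].$$

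Let $\nu\uparrow\lambda$, divide by $\lambda-\mu$, and let $\mu\uparrow\lambda$. Fatou's lemma yields (B.3).

Finally, $b$ is at least as good as $b^\varepsilon$ at output $a$. For small $\varepsilon>0$ this gives

$$u(c)-u(c-b^\varepsilon+b)\ge\delta E_0[v_\delta(a_1^\varepsilon,z_1)-v_\delta(a_1,z_1)]\ge\delta E_0[u(c_1+a_1^\varepsilon-a_1)-u(c_1)].$$

Dividing by $\varepsilon$ and applying Fatou's lemma proves (B.4). □

By (B.2), $\lambda\le\chi/(1+\chi)<1$. Thus $\bar\lambda\equiv\exp E\ln\lambda$ lies in $[0,1)$. Write $\bar\lambda_+$ and $\bar\lambda_-$ for its values for the two sequences.

**Lemma B.3.** *Almost surely, every optimal path with $|y_s-a_s|<\rho_s$ at some date has $\Lambda\le\max\{\bar\lambda_+,\bar\lambda_-\}$.*

*Proof.* For either sequence, let

$$\ell_t=\inf\{|\varepsilon_k|:y_t\text{ is not beyond }a_t^{\varepsilon_k}\}.$$

This is nonincreasing by the catching-up property and tends to zero by Lemma B.1. If $\ell_t=|\varepsilon_k|$, then $x_t$ is not beyond $x_t^k$. Since $a_{t+1}^{\varepsilon_j}=f(b_t^{\varepsilon_j},z_{t+1})$, it follows that $\ell_{t+1}\le\lambda_t^k\ell_t$. The ergodic theorem gives, for every $m$,

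$$\limsup_t t^{-1}\ln\ell_t\le E\ln\sup_{k\ge m}\lambda^k .$$

The right side decreases to $\ln\bar\lambda$ as $m\uparrow\infty$. For large $t$, the distance in (4.1) is at most $M_t$ times the sum of the two values of $\ell_t$. Since $E\ln^+M<\infty$, we have $t^{-1}\ln^+M_t\to0$ a.s. □

### B.3 Proof of Proposition 4.1

Attach to each stationary $\theta$-orbit $a$ countably many positive random variables, called its *radii*. For a rising orbit take the $\rho$ of Lemma B.1. For a falling orbit take all $|a^\varepsilon-a|$ with $\varepsilon\in\mathcal I$. The next proof adapts the quantile construction of invariant graphs for monotone random maps (cf. Arnold [2, Section 1.8]).

**Lemma B.4.** *Almost surely, for every orbit that violates* (iii) *there is a stationary $\theta$-orbit $a$ such that, for each of its radii $\rho$, $|y_t-a_t|<\rho_t$ infinitely often.*

*Proof.* The letters $q,q',q_1,q_2$ denote positive rationals, and we write $G(q)$ for $G_\theta(q,\cdot)$. For each $a$ and each of its radii, choose $q<q'$ such that

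$$\{a-\rho<q<a<q'<a+\rho\}\tag{B.6}$$

has positive probability. Take Borel versions of all variables. Let $\mathcal A$ be a countable algebra that generates the Borel sets of $\Omega$, is invariant under $T^{\pm1}$, and contains the events (B.6) and all events $\{G(q)\le q'\}$. Fix $\omega$ at which each $F\in\mathcal A$ occurs with limiting frequency $P(F)$.

Suppose an orbit at $\omega$ has positive upper frequency in $(q_1,q_2]$. Take a subsequence of horizons $n$ along which this frequency has a positive limit and all the limits

$$L(F,q)=\lim n^{-1}\#\{t<n:T^t\omega\in F,\ y_t\le q\}$$

exist. The set function $L(\cdot,q)$ is additive on $\mathcal A$ and dominated by $P$. It therefore has a density $\pi_q\in[0,1]$, and $\pi_q$ is a.s. nondecreasing in $q$.

At a date when $G(q)\le q'$, the inequality $y_t\le q$ implies $y_{t+1}\le q'$. At a date when $G(q)>q'$, the inequality $y_t>q$ implies $y_{t+1}>q'$. Hence, a.s.,

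$$\pi_q\le\pi_{q'}\circ T\ \text{ on }\{G(q)\le q'\},\qquad\pi_q\ge\pi_{q'}\circ T\ \text{ on }\{G(q)>q'\}.$$

For $\alpha\in(0,1)$ let $g^\alpha=\inf\{q:\pi_q\ge\alpha\}\in[0,\infty]$. The last display gives $g^\alpha\circ T\le G(q)$ for $q>g^\alpha$, and $g^\alpha\circ T\ge G(q)>0$ for $q<g^\alpha$. So the events $\{g^\alpha<\infty\}$ and $\{g^\alpha>0\}$ are forward invariant. If both have positive probability, both have probability one, and $g^\alpha$ is a stationary orbit by right continuity of $G$. This happens for uncountably many $\alpha$, because

$$\int_0^1P(q_1\le g^\alpha\le q_2)\,d\alpha\ge E(\pi_{q_2}-\pi_{q_1})>0 .$$

There are only countably many stationary orbits. Hence $g^\alpha=g^{\alpha'}=a$ a.s. for some $\alpha<\alpha'$ and some stationary orbit $a$. On each event $F$ of the form (B.6) attached to $a$, we then have $\pi_{q'}-\pi_q\ge\alpha'-\alpha$. Thus $L(F,q')>L(F,q)$, so infinitely often $T^t\omega\in F$ and $q<y_t\le q'$. □

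Take the falling orbits as the thresholds. Consider an optimal path that violates (iii), and let $a$ be given by Lemma B.4. If $a$ is rising, Lemmas B.1 and B.3 give (i).

Suppose $a$ is falling and $y_s<a_s$ at some date. Then $y_s<a_s^\varepsilon$ for some $\varepsilon>0$ in $\mathcal I$. By the catching-up property,

$$y_t\le a_t^\varepsilon<a_t\quad\text{for all }t\ge s.\tag{B.7}$$

This contradicts Lemma B.4 for the radius $a-a^\varepsilon$. The case $y_s>a_s$ is symmetric, with $\varepsilon<0$. Hence (ii) holds.

By (B.7) and recurrence, a falling orbit cannot be the output of a stable steady state. Also, the output of a steady state determines its investment, since of two investments with the same return only the smaller can be optimal. The stable steady states are therefore exactly the rising orbits, and they are countable. □

### B.4 Proof of Proposition 4.2

(i) We fill the gaps in $\mathcal I$. Let $\varepsilon'<\varepsilon''$ be adjacent elements of $\mathcal I$, and let $\varepsilon\in(\varepsilon',\varepsilon'')$. Start the policy $H_{\theta+\varepsilon}$ from $a_{-n}^{\varepsilon''}$ at date $-n$. Output at date $0$ is $\mathcal F_0$-measurable, nonincreasing in $n$, and nondecreasing in $\varepsilon$. It lies in $[a^{\varepsilon'},a^{\varepsilon''}]$. Its limit $a^\varepsilon$ satisfies $a_1^\varepsilon=G_{\theta+\varepsilon}(a^\varepsilon,\omega)$ by right continuity, so it defines a steady state. Since $\varepsilon'/\varepsilon''\to1$ near zero, the extended family has derivative $D$.

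(ii) By recurrence, a path that converges to $(a,b)$ satisfies $|y_s-a_s|<\rho_s$ at some date. The left side of (4.2) is increasing on $[0,1)$. By Lemma B.3 it therefore suffices to prove, for either sequence, that

$$\bar\lambda\le\bar\chi(1-\bar\lambda)(1-\delta\bar\lambda).\tag{B.8}$$

We may assume $\bar\lambda>0$. Since $\lambda\le\zeta\le\chi$, the logarithms of all three are integrable. In particular $D>0$ a.s., and then $d>0$ a.s. by (B.4). Put

$$\kappa=pd,\qquad W=\kappa_1\zeta_1/\kappa,\qquad\beta=E_0W .$$

Then (B.3) reads

$$\zeta/\lambda\ge1+\delta\beta.\tag{B.9}$$

So $\ln^+\beta$ is integrable. Since $E(W/\beta)=1$, so is $\ln^+W$. It follows that $\ln\kappa_1-\ln\kappa=\ln W-\ln\zeta_1$ has an integrable positive part. Its mean is zero, because $(\ln\kappa_n-\ln\kappa)/n$ tends to that mean a.s. and to zero in probability. By Jensen's inequality,

$$E\ln\beta\ge E\ln W=E\ln\zeta .$$

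Let $\bar\zeta=\exp E\ln\zeta$. Take logarithms and expectations in (B.9). As $s\mapsto\ln(1+\delta e^s)$ is convex and increasing, we obtain $\bar\zeta/\bar\lambda\ge1+\delta\bar\zeta$, that is, $\bar\lambda\le\bar\zeta(1-\delta\bar\lambda)$. Jensen's inequality also gives

$$\bar\zeta=\bar\chi\exp E\ln(1-\lambda)\le\bar\chi(1-E\lambda)\le\bar\chi(1-\bar\lambda).$$

This proves (B.8). The last assertion of the proposition follows from $D\le(1+a)^2M$. □

## Appendix C Proofs of Section 5 results

### C.1 Proof of Lemma 5.1

By Lemma 3.4 we may assume $a'<a$ a.s., and then $b'<b$ a.s. Let $c=a-b$ and $c'=a'-b'$, and define

$$S=E_0\sum_{t\ge1}\delta^t[u(c_t)-u(c_t')],\qquad R=E_0\sum_{t\ge1}(\delta')^t[u(c_t)-u(c_t')].$$

Both value functions are bounded on $Y\times Z$, and each program is optimal for its own discount factor. Hence

$$S\ge\delta[w_\delta(b,z_0)-w_\delta(b',z_0)]\ge\int_{b'}^bu'(a-\xi)d\xi>0,\qquad R\le\delta'[w_{\delta'}(b,z_0)-w_{\delta'}(b',z_0)].\tag{C.1}$$

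If $a'-b\ge\underline c/2$, optimality of $b'$ gives $R\le\int_{b'}^bu'(a'-\xi)d\xi$. Then $R/S\le\exp[(a-a')\max_{[\underline c/2,\bar y]}A]$. Otherwise both $a-a'$ and $b-b'$ exceed $\underline c/2$. Then $S\ge u'(\bar y)\underline c/2$, while $R\le u'(\underline c/2)(\bar y-\underline y)$ by (5.1). For a suitable $C_0$, both cases give

$$R/S\le\exp[C_0(a-a')].\tag{C.2}$$

Comparing coefficients yields the identity

$$R=\frac{\delta'}{\delta}\,E_0\Big[S+(\delta'-\delta)\sum_{k\ge1}(\delta')^{k-1}S_k\Big].\tag{C.3}$$

In particular $R/S\ge\delta'/\delta$, so $a-a'$ is bounded away from zero by (C.2). By (C.1) and (5.1), $\ln S$ is then bounded. The weights on $S,S_1,S_2,\dots$ in (C.3) sum to $e^{\tau'-\tau}$. Jensen's inequality and stationarity give $E\ln R\ge\tau'-\tau+E\ln S$. The conclusion follows from (C.2). □

### C.2 Proof of Proposition 5.1

Consider discount factors to which Appendix B applies. Paths from $Y$ cannot satisfy (iii), and only countably many initial outputs are thresholds. So some path converges to a stable steady state, whose output lies in $Y$ by recurrence. Thus $N\ge1$.

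Fix a bounded interval $(\tau_1,\tau_2)$ corresponding to discount factors above $\delta_0$. Let $\Sigma$ consist of the pairs $(\tau,Ea)$, where $\tau$ is in this interval and $a\in Y$ is the output of a steady state for $\tau$. Define

$$\Psi(m)=\max\big\{\tau_1,\ \sup\{\tau'-C_0(m-m'):(\tau',m')\in\Sigma,\ m'<m\}\big\}.$$

Then $\Psi(m)+C_0m$ is nondecreasing. By Lemma 5.1, $\Psi(m)\le\tau$ for $(\tau,m)\in\Sigma$.

Let $a\ne\tilde a$ be outputs of stable steady states in $Y$ for the same $\tau$. By Lemma 3.4, $\tilde a$ is comparable with every $a^\varepsilon$, and hence with $a$. Say $a\le\tilde a$. For small $\varepsilon>0$ and $\varepsilon'<0$, the same lemma places $a^\varepsilon$ and $\tilde a^{\varepsilon'}$ between $a$ and $\tilde a$. We obtain $(\tau',m'),(\tau'',m'')\in\Sigma$ with

$$\tau''<\tau<\tau',\qquad Ea\le m'<m''\le E\tilde a .$$

It follows that $\Psi>\tau$ just to the right of $m'$, and $\Psi<\tau$ just to the left of $m''$.

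Divide $Y$ into $n$ equal intervals with endpoints $m_i$. Let $k_n(\tau)$ count the indices with $\Psi(m_i)>\tau\ge\Psi(m_{i+1})$. The preceding paragraph shows that $N-1\le\liminf_nk_n(\tau)$ for almost every $\tau\in(\tau_1,\tau_2)$. Moreover,

$$\int k_n(\tau)\,d\tau=\sum_i[\Psi(m_i)-\Psi(m_{i+1})]^+\le C_0(\bar y-\underline y).$$

Apply Fatou's lemma and enlarge $(\tau_1,\tau_2)$. Since $d\tau=d\delta/[\delta(1-\delta)]$, this proves (5.2).

It remains to exclude case (ii) when $N=1$. Negative branches are strictly decreasing. We may therefore discard the countably many parameters at which a threshold is a.s. equal to $\underline y$ or a.s. equal to $\bar y$. Suppose that with positive probability a path from $Y$ follows a threshold $r$. Then $r\in Y$ a.s., and $P(r>\underline y)>0$. On this event, start from a point of $[\underline y,r)$ that is not a threshold. By (B.7), the path converges to a stable steady state in $Y$ strictly below $r$. Symmetrically, there is one strictly above $r$. Hence $N\ge2$. □

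### C.3 Proof of Proposition 5.2

By Proposition 5.1 there are $\delta_k\uparrow1$, with $\tau_{k+1}>\tau_k+C_0(\bar y-\underline y)$, at which all optimal paths from $Y$ converge to a single steady state $(a^k,b^k)$. By Lemmas 5.1 and 3.3, this sequence of steady states is nondecreasing. Let $(a^*,b^*)$ be its limit, and put $c^k=a^k-b^k$.

We verify feasibility by the argument of [9, Lemma A.2]. Let $h=f(b^*,z_1)-a_1^*\ge0$. Comparing $b^k$ with $b^*$ at output $a^k$ gives, for large $k$,

$$\delta_kE_0[u(\bar y+h)-u(\bar y)]\le\delta_k[w_{\delta_k}(b^*,z_0)-w_{\delta_k}(b^k,z_0)]\le u(c^k)-u(c^k-b^*+b^k).$$

The right side tends to zero, so $h=0$ a.s. Thus $(a^*,b^*)$ is a stationary program.

For any stationary program $(a,b)$ with output in $Y$, (3.1) and (5.1) give

$$Eu(a-b)\le(1-\delta_k)Ev_{\delta_k}(a,z_0)\le Eu(c^k)+(1-\delta_k)u'(\underline c/2)(\bar y-\underline y).$$

Letting $k\uparrow\infty$ shows that $(a^*,b^*)$ maximizes $Eu(a-b)$.

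Finally, let $\delta_k<\delta\le\delta_{k+1}$. By the catching-up property, a $\delta$-optimal path from $y_0\in Y$ lies between optimal paths from $y_0$ for $\delta_k$ and $\delta_{k+2}$. These converge to $a^k$ and to $a^{k+2}\le a^*$. The ergodic theorem gives the conclusion with $\epsilon(\delta)=E(a^*-a^k)$, which tends to zero. For $\delta\le\delta_1$, take $\epsilon(\delta)=\bar y-\underline y$. □
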